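# How far linear multiplier updates can enlarge the stepsizes of linearized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized linearized alternating direction method of multipliers (G-LADMM) of Chang, Liu, Zhao and Song alternates two proximity steps with several updates of the multiplier. Its convergence condition keeps the ratio $\gamma/\tau$ of the dual stepsize to the proximal parameter below 2. We ask how large this ratio can be when the proximity steps are kept and the multiplier is updated by any fixed linear rule with absolutely summable memory. Convergence is required from every bounded starting history, on every two-block convex problem that has a saddle point. We prove that the supremum of the ratio lies strictly between 3.5 and 3.595, and we identify it with the value of an extremal problem for pairs of polynomials. Every rule with $\gamma/\tau\ge 3.595$ fails on a feasibility problem of dimension at most six. For every $\gamma/\tau<3.5$, an explicit rule converges with the parameter $\tau$ used in both subproblems. The corresponding supremum is exactly 4 for convex quadratic objectives and exactly 2 for maximal monotone operators.

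**Keywords** alternating direction method of multipliers · linearization · proximal parameter · lower bound · periodic orbit · Zames–Falb multiplier

**Mathematics Subject Classification** 65K10 · 90C25 · 93D10

## 1 Introduction.

Linearized versions of the alternating direction method of multipliers (ADMM) need only matrix-vector products and proximity operators. The price is a restriction on the stepsizes, which a series of papers has relaxed by means of indefinite proximal terms. Let $\tau$ be the proximal parameter, so that the primal stepsize is proportional to $1/\tau$, and let $\gamma$ be the total stepsize of the multiplier in one iteration.

He, Ma and Yuan [2] showed that the threshold for $\tau$ is $3/4$ when $\gamma=1$. Chang, Liu, Zhao and Song [1] proposed G-LADMM, obtained a convergence domain for all $\gamma\in(0,2)$, and left its optimal boundary open. When the first subproblem is solved exactly, the threshold is $(2+\gamma)/4$, by Jiang, Wu and Cai [3]. The linearized augmented Lagrangian method has the same threshold [4]. All these conditions imply $\gamma/\tau<2$.

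In the Chambolle–Pock method, $\gamma/\tau$ corresponds to the normalized product of the two stepsizes. The best closed-form conditions we know there [5, 6] also keep it below 2. Numerical certificates for the identity operator go somewhat further [7].

Each of these results concerns one particular way of updating the multiplier. In [1, Remark 1], however, G-LADMM appears as two plain proximity steps separated by three different multiplier updates. Such updates are cheap, and one could use more of them or let them involve older iterates. We determine, to within 3%, how much can be gained in this way.

We consider all fixed linear multiplier rules with absolutely summable coefficients. We require convergence from every bounded starting history whenever a saddle point exists. The supremum of $\gamma/\tau$ then depends on the problem class:

$$\kappa_{\rm mon}=2,\qquad 3.5<\kappa_{\rm cvx}<3.595,\qquad \kappa_{\rm quad}=4,$$

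for maximal monotone operators, convex functions and convex quadratics, respectively. Thus an argument that uses only monotonicity of the subdifferentials cannot pass 2, and quadratic examples cannot reveal the true limit. That limit is bounded here by periodic orbits with three frequencies on six-dimensional polytopes. Methods that move the centre of the proximity step, such as primal over-relaxation [8], and methods with varying or adaptive coefficients lie outside our class.

Several tools come from control theory. The convergence proof uses the multipliers and the factorization argument of Zames and Falb [9], with the matrix inequality of Willems and Brockett [10]; see [11] for their use in optimization. Limits over classes of algorithms with memory were studied in [12, 13], and algorithm synthesis under equality constraints in [14]. These works concern linear rates for smooth strongly convex objectives. Cycles built from roots of unity were used against the heavy-ball method in [15]. Phase restrictions at two related frequencies appear in [16], and the duality between multipliers and destabilizing nonlinearities in [17, 18]. Our contribution is the bound over all multiplier rules and the construction of rules that approach the optimal ratio.

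Section 2 recalls the model and G-LADMM. Section 3 defines the class of rules, and Section 4 describes a rule in the frequency domain. Section 5 proves the lower bound on $\tau$. Section 6 proves convergence of the new rules and characterizes the optimal ratio. Section 7 concludes.

## 2 The Model and Some Algorithms

We study the problem

$$\min\{f(x)+g(y)\mid Ax+By=c\} \tag{1}$$

in finite-dimensional Euclidean spaces. The functions $f$ and $g$ are closed, proper and convex. They may take the value $+\infty$, so set constraints are included. We always assume that there is a saddle point $(\bar x,\bar y,\bar\lambda)$, that is,

$$A^*\bar\lambda\in\partial f(\bar x),\qquad B^*\bar\lambda\in\partial g(\bar y),\qquad A\bar x+B\bar y=c. \tag{2}$$

We call this the *convex class*. In the *quadratic class*, $f$ and $g$ are convex polynomials of degree at most two. In the *monotone class*, $\partial f$ and $\partial g$ in (2) are replaced by maximal monotone operators, and proximity operators by resolvents.

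Let the parameters satisfy

$$\sigma>0,\qquad r_A>\sigma\|A^*A\|,\qquad r_B>\sigma\|B^*B\|. \tag{3}$$

With its multiplier denoted by $\Lambda^k$, G-LADMM [1, (15)] is

$$\left.\begin{aligned}
\mu^k&=\Lambda^k-\sigma(Ax^k+By^k-c),\\
x^{k+1}&=\operatorname{prox}_{f/r_A}\big(x^k+A^*\mu^k/r_A\big),\\
\nu^k&=\Lambda^k-\gamma\sigma(Ax^{k+1}+By^k-c),\\
y^{k+1}&=\operatorname{prox}_{g/(\tau r_B)}\big(y^k+B^*\nu^k/(\tau r_B)\big),\\
\Lambda^{k+1}&=\nu^k-\sigma B(y^{k+1}-y^k).
\end{aligned}\right\} \tag{4}$$

Its convergence is proved in [1] for $\gamma\in(0,2)$ and $\tau<1$ such that

$$\tau>\frac{4\gamma^2-5\gamma+10}{4\gamma^2-8\gamma+16}\qquad\text{or}\qquad \tau\ge\frac{\gamma^2-3\gamma+6}{\gamma^2-4\gamma+8}.$$

## 3 Linearized ADMM with General Multiplier Updates

### 3.1 Notations

We write

$$u^k=(x^k,y^k),\qquad p^k=Ax^k,\qquad q^k=By^k-c,\qquad e^k=p^k+q^k.$$

A power series $H(z)=\sum_{j\ge0}H_jz^j$ acts on sequences by $(Hv)^k=\sum_{j\ge 0}H_jv^{k-j}$. We call $H$ *summable* if its coefficients are real and $\sum_j|H_j|<\infty$.

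The closed unit disc is $\overline{\mathbb D}$. We identify $\mathbb C$ with $\mathbb R^2$, and Arg and Log denote principal values. For a function $\varphi$ on $(0,\pi)$, put

$$I[\varphi]=\frac1\pi\int_0^\pi\varphi(\theta)\cot\frac\theta2\,d\theta .$$

We will use the classical value $I[\theta]=\log4$.

### 3.2 The Class of Rules

A *rule* consists of numbers $\tau_A,\tau_B,\gamma>0$ and four summable series $a,b,a',b'$, all independent of the problem.

**Algorithm 1 (Linearized ADMM with a general multiplier rule.)**

*Step 0.* Choose $\sigma,r_A,r_B$ satisfying (3), a vector $\lambda^0$ and a bounded history $(u^j)_{j\le0}$. Set $k=0$.

*Step 1.* Compute

$$\mu^k=\lambda^k-\sigma\big[(ap)^k+(bq)^k\big],\qquad x^{k+1}=\operatorname{prox}_{f/(\tau_Ar_A)}\Big(x^k+\frac{A^*\mu^k}{\tau_Ar_A}\Big).$$

*Step 2.* Compute

$$\nu^k=\lambda^k-\sigma\big[(a'p)^{k+1}+(b'q)^k\big],\qquad y^{k+1}=\operatorname{prox}_{g/(\tau_Br_B)}\Big(y^k+\frac{B^*\nu^k}{\tau_Br_B}\Big).$$

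*Step 3.* Set $\lambda^{k+1}=\lambda^k-\gamma\sigma e^{k+1}$, increase $k$ by one and go to Step 1.

Put $\tau=\min\{\tau_A,\tau_B\}$ and call $\kappa=\gamma/\tau$ the *ratio* of the rule. A rule *converges* on a problem if $u^k$ tends to a solution for every choice in Step 0. We denote by $\kappa_{\rm cvx}$, $\kappa_{\rm quad}$ and $\kappa_{\rm mon}$ the suprema of the ratios of the rules that converge on all problems of the respective class.

**Remark 1** The substitution $\Lambda^k=\lambda^k-(1-\gamma)\sigma q^k$ turns (4) into the rule

$$\tau_A=1,\qquad \tau_B=\tau,\qquad (a,b,a',b')=(1,\,2-\gamma,\,\gamma,\,1).$$

A similar substitution absorbs any summable combination of the differences $p^{j+1}-p^j$ and $q^{j+1}-q^j$, $j\le k$, added to Step 3.

**Remark 2** Multiplying $\sigma,r_A,r_B$ by a constant and dividing all data of the rule by that constant leaves the iteration unchanged. Hence only the ratio of $\gamma$ and $\tau$ can be restricted.

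This ratio has a direct meaning. If $\xi_y^k\in\partial g(y^k)$ is the subgradient produced in Step 2, then

$$\frac1K\sum_{k=1}^Ke^k=\frac{\lambda^0-\lambda^K}{\gamma\sigma K},\qquad \frac1K\sum_{k=1}^K(\xi_y^k-B^*\nu^{k-1})=\frac{\tau_Br_B(y^0-y^K)}{K}.$$

The penalty $\sigma$ trades the factor $1/(\gamma\sigma)$ against the factor $\tau_Br_B$. The infimum of their product under (3) is $\|B\|^2\tau_B/\gamma$, whatever $\sigma$ is.

When $\tau_A=\tau_B=\tau$, we pass to the variables $\sqrt{\tau r_A}\,x$ and $\sqrt{\tau r_B}\,y$, and divide all multipliers by $\sqrt{\tau\sigma}$. We also replace $A,B,c$ by $\sqrt{\sigma/r_A}\,A$, $\sqrt{\sigma/r_B}\,B$, $\sqrt{\tau\sigma}\,c$. In this *normalized form*, both proximity steps have length one and $\|A\|,\|B\|<1$. The dual stepsize is $\kappa$, and the four series are divided by $\tau$. We use this form from now on.

### 3.3 A Filtered Rule

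Let $P,Q$ be real polynomials without zeros in $\overline{\mathbb D}$ such that $P(0)=Q(0)=1$. For $\rho\in(0,2)$, define

$$R=\frac PQ,\qquad U=\rho\,\frac{R-R(1)}{1-z},\qquad V=\frac{R-1+z}{z},\qquad \kappa=\rho R(1). \tag{5}$$

The functions $R,U,V$ have no poles in $\overline{\mathbb D}$. We fix $d\in(0,1)$ such that their $j$th Taylor coefficients are $O(d^j)$.

**Algorithm 2 (Filtered linearized ADMM, normalized form.)** Given $\lambda^0$ and a bounded history, iterate

$$\left.\begin{aligned}
\mu^k&=\lambda^k-(Ue)^k-(Vp)^k,\\
x^{k+1}&=\operatorname{prox}_f(x^k+A^*\mu^k),\\
\nu^k&=\lambda^k-(Ue)^k-(Vq)^k-2(Rp)^{k+1},\\
y^{k+1}&=\operatorname{prox}_g(y^k+B^*\nu^k),\\
\lambda^{k+1}&=\lambda^k-\kappa e^{k+1}.
\end{aligned}\right\} \tag{6}$$

This is Algorithm 1 with $\tau_A=\tau_B=\tau$, $\gamma=\kappa\tau$ and

$$(a,b,a',b')=\tau\,(U+V,\ U,\ zU+2R,\ U+V).$$

Since $QR$, $QU$ and $QV$ are polynomials, the memory consists of finitely many terms of the recursively computed sequences $Q^{-1}p$ and $Q^{-1}q$. As in G-LADMM, an iteration applies each of $A,A^*,B,B^*$ and each proximity operator once.

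## 4 A Frequency-Domain Interpretation

Fix a rule. If $\tau=\tau_B$, take $A=0$, $f=0$ and $c=0$. The first block and $\tau_A$ then play no role, and the normalized iteration is

$$y^{k+1}=\operatorname{prox}_g(y^k+B^*\nu^k),\qquad \nu^k=\lambda^k-(HBy)^k,\qquad \lambda^{k+1}=\lambda^k-\kappa By^{k+1}, \tag{7}$$

with $H=b'/\tau$. If $\tau=\tau_A$, removing the second block gives the same iteration with $H=a/\tau$. It therefore suffices to study (7).

Fix $s\in(0,1)$ and put

$$L(z)=sz\Big(H(z)+\frac{\kappa}{1-z}\Big),\qquad F_t(z)=1-z+tL(z)\quad(0\le t\le1).$$

Let $z\in\overline{\mathbb D}\setminus\{0,1\}$. On $\mathbb C$, take $B=\sqrt{st}$, $y^k=z^{-k}y^0$ and $\lambda^k=-\kappa By^k/(1-z)$. The history is bounded and the last equation of (7) holds. With $\nu^k$ given by the second equation,

$$\xi^k:=y^{k-1}-y^k+B^*\nu^{k-1}=-F_t(z)\,y^k. \tag{8}$$

These sequences form a trajectory of (7) exactly when $\xi^k\in\partial g(y^k)$ for all $k\ge1$. The same computation applies coordinatewise in $\mathbb C^n$.

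We need a form of Bode's relation between gain and phase.

**Lemma 1** *Let $\ell$ be continuous on $\overline{\mathbb D}$, analytic inside and real on $[-1,1]$, with $\ell(z)=\ell(1)+O(|1-z|)$. Then $\ell(1)-\ell(0)=I[\operatorname{Im}\ell(e^{i\theta})]$.*

*Proof* The function $(\ell(z)-\ell(1))\frac{1+z}{1-z}$ is bounded and analytic in the open disc, so its value at 0 is the mean of its boundary values. On the circle, $\frac{1+z}{1-z}=i\cot\frac\theta2$. Take real parts and use $\ell(\bar z)=\overline{\ell(z)}$. □

**Lemma 2** *Suppose that (7) converges for $g=0$ on $\mathbb R^2$ and every scalar $B\in(0,1)$. Then there is a continuous function $\delta:(0,\pi]\to(0,2\pi)$, with $\delta(\theta)=O(\theta)$, such that*

$$I[\delta]=\log\frac4{s\kappa} \tag{9}$$

*and*

$$-\overline{F_1(e^{i\theta})}=|F_1(e^{i\theta})|\,e^{i\alpha(\theta)}\ne0,\qquad \alpha(\theta)=\frac{\pi-\theta}2+\delta(\theta). \tag{10}$$

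*Proof* By (8), a zero of $F_t$ in $\overline{\mathbb D}\setminus\{0,1\}$ with $t\in(0,1]$ would give a nonconvergent trajectory. Also $F_t(0)=1$. Hence

$$G(z)=1+\frac{L(z)}{1-z}$$

omits $(-\infty,0]$ on $\overline{\mathbb D}\setminus\{1\}$. Indeed, $G(z)=-v\le0$ would imply $F_{1/(1+v)}(z)=0$.

Put $\delta(\theta)=\pi-\operatorname{Arg}G(e^{i\theta})$. Since $F_1=(1-z)G$ and $\operatorname{Arg}(1-e^{i\theta})=(\theta-\pi)/2$, we obtain (10).

The function $\ell=\operatorname{Log}G+2\operatorname{Log}(1-z)$ vanishes at 0 and is real on $[-1,1)$. It is a continuous logarithm of

$$(1-z)^2G(z)=s\kappa+O(|1-z|).$$

Therefore $\ell(z)=\log(s\kappa)+O(|1-z|)$. On the circle, $\operatorname{Im}\ell=\theta-\delta(\theta)$. This shows that $\delta=O(\theta)$, and Lemma 1 gives (9). □

Thus a ratio close to 4 requires a small phase margin $\delta$. The next lemma supplies the orbits that prevent this.

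**Lemma 3** *Let $z_1,\dots,z_n\ne1$ be roots of unity, let $t_j\in\{0,1\}$, and let $\omega_j\ge0$ be not all zero. Suppose that*

$$\sum_{j=1}^n\omega_j\operatorname{Re}\big[\overline{F_{t_j}(z_j)}\,(1-z_j^l)\big]\le0\qquad\text{for all }l\in\mathbb Z. \tag{11}$$

*Then (7) has a nonconstant periodic trajectory for $B=\operatorname{diag}(\sqrt{st_j})$ and for $g$ the indicator function of a polytope in $\mathbb R^{2n}$. The origin lies in the relative interior of this polytope.*

*Proof* Put $y^k=(\sqrt{\omega_j}\,z_j^{-k})_{j=1}^n$, and let $\mathcal Y$ be the convex hull of these finitely many points. Their mean over a period is zero. So $0$ lies in the relative interior of $\mathcal Y$, and $(y,\lambda)=(0,0)$ is a saddle point. By (8) and (11),

$$\langle\xi^k,y^k-y^{k-l}\rangle=-\sum_j\omega_j\operatorname{Re}\big[\overline{F_{t_j}(z_j)}(1-z_j^l)\big]\ge0$$

for all $k$ and $l$. Hence $\xi^k$ belongs to the normal cone of $\mathcal Y$ at $y^k$. □

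## 5 A Lower Bound on the Proximal Parameter

### 5.1 Investigating Three Frequencies

We begin with a form of Wolstenholme's inequality for triangles.

**Lemma 4** *Let $\alpha_1,\alpha_2,\alpha_3>0$ have sum at most $\pi$. If $|\zeta_j|=1$ and $\zeta_1\zeta_2\zeta_3=1$, then*

$$\sum_{j=1}^3\operatorname{Re}\big[(\cot\alpha_j+i)(1-\zeta_j)\big]\ge0.$$

*Proof* Since $\operatorname{Re}(1-\zeta_1)\ge0$, increasing $\alpha_1$ does not increase the left side. We may therefore assume that the $\alpha_j$ are the angles of a triangle. Put $s_j=\sin\alpha_j$. Adding the three laws of cosines gives

$$s_1^2+s_2^2+s_3^2=2s_1s_2s_3\sum_j\cot\alpha_j .$$

The numbers $-e^{i\alpha_j}\zeta_j$ have modulus one and product one. They can thus be written, in order, as $w_2\bar w_3$, $w_3\bar w_1$, $w_1\bar w_2$ with $|w_j|=1$. Expanding the square shows that the sum in the statement equals

$$\frac{|s_1w_1+s_2w_2+s_3w_3|^2}{2s_1s_2s_3}\ge0. \qquad\square$$

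**Lemma 5** *Under the assumption of Lemma 2, suppose also that (7) converges whenever $B=\sqrt s\,\mathrm{Id}$ and $g$ is the indicator function of a polytope in $\mathbb R^6$ with the origin in its relative interior. Then*

$$\delta(\theta_1)+\delta(\theta_2)+\delta(\theta_3)\ge\frac\pi2 \tag{12}$$

*for all $\theta_1,\theta_2,\theta_3\in(0,\pi)$ with sum $2\pi$.*

*Proof* Suppose that (12) fails. By continuity, it fails at a triple of rational multiples of $2\pi$ with sum $2\pi$. The numbers $z_j=e^{i\theta_j}$ are then roots of unity with product one. By (10), the angles $\alpha_j=\alpha(\theta_j)$ are positive and

$$\sum_j\alpha_j=\frac\pi2+\sum_j\delta(\theta_j)<\pi.$$

Choose $\omega_j=1/(|F_1(z_j)|\sin\alpha_j)$. Then $-\omega_j\overline{F_1(z_j)}=\cot\alpha_j+i$. Lemma 4 with $\zeta_j=z_j^l$ gives (11) with all $t_j=1$. Lemma 3 now contradicts the assumed convergence. □

### 5.2 Averaging over Triangles

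**Theorem 1** *Let*

$$\kappa_0=4\exp\Big(-\frac{\pi^2}{96}-\frac{\pi^4}{24576}\Big)=3.5949\ldots$$

*Every rule with $\gamma/\tau>\kappa_0$ has a nonconvergent trajectory, from some bounded starting history, on a one-block problem*

$$\text{find }y\in\mathcal Y\text{ such that }By=0.$$

*Here $B$ is a positive multiple of the identity, and $\mathcal Y$ is either $\mathbb R^2$ or a polytope in $\mathbb R^6$ with the origin in its relative interior.*

*Proof* Suppose that all trajectories on all these problems converge. The proofs of Lemmas 2 and 5 use only the absence of nonconvergent trajectories, so (9) and (12) hold for every $s\in(0,1)$.

Put $\tilde\delta(\phi)=\delta(\pi-\phi)$. By (12), the sum of $\tilde\delta$ over the three angles of any triangle is at least $\pi/2$.

For $0\le\phi_-<\pi/3$, let $\phi_+=(\pi-\phi_-)/2$. Choose $(\phi_1,\phi_2,\phi_3)$ uniformly among the triples with sum $\pi$ and all entries below $\phi_+$. Each entry lies in $(\phi_-,\phi_+)$ and has density $2(\phi-\phi_-)/(\phi_+-\phi_-)^2$ there. Taking expectations gives

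$$\int_{\phi_-}^{\phi_+}(\phi-\phi_-)\,\tilde\delta(\phi)\,d\phi\ge\frac{\pi}{12}(\phi_+-\phi_-)^2. \tag{13}$$

The right side is $\pi^3/48$ for $\phi_-=0$ and $\pi^3/192$ for $\phi_-=\pi/6$.

For $0\le\phi<\pi$ we have

$$\phi^3-\frac{3\pi^2}{16}\Big(\phi-\frac\pi6\Big)=\Big(\phi-\frac\pi4\Big)^2\Big(\phi+\frac\pi2\Big)\ge0,$$

and hence

$$\tan\frac\phi2\ge\frac\phi2+\frac{\phi^3}{24}\ge\frac\phi2+\frac{\pi^2}{128}\Big(\phi-\frac\pi6\Big)_+ .$$

Since $\tilde\delta>0$, (9) and (13) yield

$$\log\frac4{s\kappa}=\frac1\pi\int_0^\pi\tilde\delta(\phi)\tan\frac\phi2\,d\phi\ge\frac{\pi^2}{96}+\frac{\pi^4}{24576}.$$

Letting $s\to1$ gives $\kappa\le\kappa_0$. □

## 6 Convergence Analysis

### 6.1 Basic Properties

Let $M(z)=\sum_nM_nz^n$ be a real Laurent polynomial. Define

$$v_n^+=-\sum_{j>n}M_j\quad(n\ge0),\qquad v_n^-=-\sum_{j\ge n}M_{-j}\quad(n\ge1).$$

Writing $M=M(1)-\sum_{n\ne0}M_n(1-z^n)$, we find

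$$\Gamma_M(\theta):=\operatorname{Re}\frac{M(e^{i\theta})}{1-e^{i\theta}}=\frac{M(1)}2+v_0^++\sum_{n\ge1}(v_n^+-v_n^-)\cos n\theta. \tag{14}$$

The right side also defines $\Gamma_M(0)$.

We call a pair of real polynomials with $P(0)=Q(0)=1$ *admissible* if, with $M(z)=P(z)Q(1/z)$, the following conditions hold:

- (A1) $P_j,Q_j\le0$ for $j\ge1$, and $P(1),Q(1)>0$;
- (A2) $M_n\le0$ for $n\ne0$;
- (A3) $\Gamma_M>0$ on $[0,\pi]$.

By (A1), $P$ and $Q$ have positive real part on $\overline{\mathbb D}$. We analyse Algorithm 2 in three cases:

- *Case 1.* The problem is convex and $(P,Q)$ is admissible.
- *Case 2.* The problem is quadratic, $P=1+\beta z$ with $0\le\beta<1$, and $Q=1$.
- *Case 3.* The problem is monotone and $P=Q=1$.

Condition (A3) also holds in Cases 2 and 3, where $\Gamma_M$ equals $(1-\beta)/2$ and $1/2$, respectively.

Since $V(1)=R(1)$, each saddle point gives a constant trajectory of (6):

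$$u^k=(\bar x,\bar y),\qquad \lambda^k=\bar\lambda+R(1)A\bar x,\qquad \mu^k=\nu^k=\bar\lambda. \tag{15}$$

In Lemmas 6 and 7, all variables denote differences from such a trajectory. They satisfy the linear equations of (6) with $c=0$. For $k\ge1$, put

$$\xi^k=(\xi_x^k,\xi_y^k)=\big(x^{k-1}-x^k+A^*\mu^{k-1},\ y^{k-1}-y^k+B^*\nu^{k-1}\big).$$

In Cases 1 and 2 we have $\xi^k\in\partial h(u^k)$, where

$$h(u)=f(\bar x+x)+g(\bar y+y)-f(\bar x)-g(\bar y)-\langle\bar\lambda,Ax+By\rangle\ge0=h(0).$$

Let $\hat u$ and $\hat\xi$ be obtained by applying $P$ to $(u^k)_{k\ge1}$ and $Q$ to $(\xi^k)_{k\ge1}$, after extending both sequences by zero to $k\le0$. The following inequality is of the type used in [9, 10].

**Lemma 6** *In each of the three cases, $\sum_{k=1}^K\langle\hat\xi^k,\hat u^k\rangle\ge0$ for all $K\ge1$.*

*Proof* In Case 3 this is monotonicity. In Case 2, $\xi^k=\Sigma u^k$ with $\Sigma$ symmetric positive semidefinite, and the claim follows from the Cauchy–Schwarz inequality and $\beta<1$.

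In Case 1 the sum equals $\sum_{i,j=1}^KW_{ij}\langle\xi^i,u^j\rangle$, where

$$W_{ij}=\sum_{k\le K}Q_{k-i}P_{k-j}$$

and coefficients with negative index are zero. The same sum over all $k$ is $M_{i-j}$, and its terms with $k>K$ are nonnegative by (A1). Thus $W_{ij}\le0$ for $i\ne j$, by (A2).

The numbers $\pi_k=P_0+\dots+P_{k-1}$ are positive and nonincreasing. Therefore

$$\sum_jW_{ij}=\sum_{k=i}^KQ_{k-i}\pi_k\ge Q(1)\pi_i>0.$$

The column sums are positive by the same argument with $P$ and $Q$ interchanged.

Finally, $\langle\xi^i,u^j\rangle\le h^*(\xi^i)+h(u^j)$, with equality for $i=j$. Both $h$ and its conjugate $h^*$ are nonnegative. Hence

$$\sum_{i,j}W_{ij}\langle\xi^i,u^j\rangle\ge\sum_{i,j}W_{ij}\big(h^*(\xi^i)+h(u^j)\big)\ge0. \qquad\square$$

**Lemma 7** *In each of the three cases, $u^{k+1}-u^k\to0$, $e^k\to0$, and*

$$\sup_{k\ge1}\big(\|u^k\|+\|\lambda^k\|\big)\le C\varepsilon,\qquad \varepsilon:=\|\lambda^0\|+\sum_{j\ge0}d^j\|u^{-j}\|. \tag{16}$$

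*The constant $C$ depends only on $P,Q,\rho,d,A,B$.*

*Proof* All implied constants below depend only on these data. Put

$$\hat p=A\hat x,\quad \hat q=B\hat y,\quad \hat e=\hat p+\hat q,\quad S^k=\sum_{j=1}^k\hat e^j,\quad T=\frac{(1-z)Q}P .$$

By (5),

$$zV=R-(1-z),\qquad U+\frac{\kappa}{1-z}=\frac{\rho R}{1-z}.$$

Substitute (6) and $\lambda^{k-1}=\lambda^0-\kappa\sum_{j=1}^{k-1}e^j$ into the definition of $\xi^k$. The terms containing the history $(u^j)_{j\le0}$ are $O(\varepsilon d^k)$. Applying $Q$ and using the two identities above, we obtain for $k\ge1$

$$\begin{aligned}
\hat\xi_x^k&=-(\mathrm{Id}-A^*A)(T\hat x)^k-A^*\big(\hat p^k+\rho S^{k-1}-Q(1)\lambda^0\big)+O(\varepsilon d^k),\\
\hat\xi_y^k&=-(\mathrm{Id}-B^*B)(T\hat y)^k-B^*\big(2\hat p^k+\hat q^k+\rho S^{k-1}-Q(1)\lambda^0\big)+O(\varepsilon d^k).
\end{aligned} \tag{17}$$

The coefficient of $\lambda^0$ differs from $Q(1)$ only for $k\le\deg Q$, and that difference is included in the error terms.

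Let $D=\operatorname{diag}(\mathrm{Id}-A^*A,\ \mathrm{Id}-B^*B)$, which is positive definite. On the unit circle,

$$\operatorname{Re}T=\frac{2\Gamma_M}{|P|^2}\operatorname{Re}(1-z).$$

By (A3), there is $\eta>0$ such that $T-2\eta(1-z)$ has nonnegative real part there. Parseval's identity, applied to $D^{1/2}\hat u$ truncated after index $K$, gives

$$\sum_{k=1}^K\langle D(T\hat u)^k,\hat u^k\rangle\ge2\eta\sum_{k=1}^K\langle D(\hat u^k-\hat u^{k-1}),\hat u^k\rangle=\eta\|\hat u^K\|_D^2+\eta\sum_{k=1}^K\|\hat u^k-\hat u^{k-1}\|_D^2 .$$

We also have

$$\sum_{k=1}^K\Big(\|\hat p^k\|^2+\langle2\hat p^k+\hat q^k,\hat q^k\rangle+\rho\langle S^{k-1},\hat e^k\rangle\Big)=\Big(1-\frac\rho2\Big)\sum_{k=1}^K\|\hat e^k\|^2+\frac\rho2\|S^K\|^2 .$$

Let $N_K=\max_{1\le k\le K}(\|\hat u^k\|+\|S^k\|)$. Take the inner product of (17) with $\hat u^k$, sum over $k$, and use Lemma 6. This gives

$$\eta\|\hat u^K\|_D^2+\frac\rho2\|S^K\|^2+\sum_{k=1}^K\Big(\eta\|\hat u^k-\hat u^{k-1}\|_D^2+\Big(1-\frac\rho2\Big)\|\hat e^k\|^2\Big)\le O(\varepsilon)N_K .$$

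As this holds for every $K$, we get $N_K^2\le O(\varepsilon)N_K$, so $N_K=O(\varepsilon)$. It also follows that $(1-z)\hat u$ and $\hat e$ are square summable.

The series $1/P$ is summable. For $k\ge1$,

$$u^k=(P^{-1}\hat u)^k,\qquad e^k=(P^{-1}\hat e)^k,\qquad \lambda^k=\lambda^0-\kappa(P^{-1}S)^k.$$

All three assertions follow. □

### 6.2 Convergence

**Theorem 2** *Let $\rho\in(0,2)$, and suppose that the problem has a saddle point. In each of Cases 1–3, for every $\lambda^0$ and every bounded history, the sequence $(x^k,y^k,\mu^k)$ generated by Algorithm 2 converges to a saddle point.*

*Proof* By Lemma 7, a subsequence $(u^{k_i},\lambda^{k_i})$ has a limit $(u^\infty,\lambda^\infty)$ with $Ax^\infty+By^\infty=c$. Moreover, $u^{k_i+j}\to u^\infty$ for each fixed integer $j$. Dominated convergence in (6) shows that $\mu^{k_i}$ and $\nu^{k_i}$ both tend to

$$\mu^\infty=\lambda^\infty-R(1)Ax^\infty.$$

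Since resolvents are continuous, $(u^\infty,\mu^\infty)$ satisfies (2).

Now apply (16) relative to the constant trajectory (15) of this saddle point, with the iteration started at time $k_i$. The corresponding value of $\varepsilon$ is

$$\|\lambda^{k_i}-\lambda^\infty\|+\sum_{j\ge0}d^j\|u^{k_i-j}-u^\infty\|,$$

which tends to zero by dominated convergence. The constant $C$ does not depend on $i$. Hence $(u^k,\lambda^k)\to(u^\infty,\lambda^\infty)$, and therefore $\mu^k\to\mu^\infty$. □

### 6.3 An Explicit Rule

**Corollary 1** *Let $\tau>2\gamma/7>0$, $\rho=4\gamma/(7\tau)$, and*

$$P(z)=1-0.16z-0.21z^2-0.28z^3,\qquad Q(z)=1-0.74z-0.01z^2-0.05z^3. \tag{18}$$

*Then Algorithm 2 has ratio $\gamma/\tau$ and converges on every problem (1) that has a saddle point.*

*Proof* All decimals here are exact. We have $P(1)=0.35$ and $Q(1)=0.2$. Thus (A1) holds, $R(1)=7/4$ and $\rho<2$. The coefficients of $M$ with nonzero index are

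$$\begin{aligned}
(M_1,M_2,M_3)&=-(0.0018,\ 0.0028,\ 0.28),\\
(M_{-1},M_{-2},M_{-3})&=-(0.7279,\ 0.002,\ 0.05),
\end{aligned}$$

so (A2) holds. With $w=\cos\theta$, (14) gives

$$\begin{aligned}
\Gamma_M&=0.3196-0.4971\cos\theta+0.228\cos2\theta-0.05\cos3\theta\\
&=0.0005+(1-w)\big[0.2(w-0.64)^2+0.00918\big]>0 .
\end{aligned}$$

The pair is admissible, and Theorem 2 applies. □

Table 1 compares the thresholds. Its third row is what the earlier conditions give within our class when they are rescaled as in Remark 2.

**Table 1** Thresholds for $\tau$, rounded to three digits.

| | $\gamma=0.5$ | $\gamma=1$ | $\gamma=1.5$ |
|---|---|---|---|
| G-LADMM [1] | 0.654 | 0.750 | 0.882 |
| $(2+\gamma)/4$, from [3, 4] | 0.625 | 0.750 | 0.875 |
| $\gamma/2$, earlier conditions rescaled | 0.250 | 0.500 | 0.750 |
| $2\gamma/7$, Corollary 1 | 0.143 | 0.286 | 0.429 |
| $\gamma/\kappa_0$, below which every rule fails | 0.139 | 0.278 | 0.417 |

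### 6.4 The Optimal Ratio

We finally show that Algorithm 2 approaches the best ratio in the whole class. The first step is a duality argument in the spirit of [17, 18].

**Lemma 8** *If a rule with ratio $\kappa$ converges on the convex class, then*

$$\kappa\le\sup\{2P(1)/Q(1)\mid (P,Q)\text{ admissible}\}.$$

*Proof* Fix $s\in(0,1)$ and use the notation of Section 4. Write $J(M)=I[\operatorname{Arg}M(e^{i\theta})]$.

(i) *A function $M$ obtained from the absence of cycles.* For $N\ge2$, consider the matrix with entries $\operatorname{Re}[\overline{F_t(z)}(1-z^l)]$. Its rows are indexed by the nonzero integers $l\in(-N/2,N/2]$. Its columns are indexed by the pairs $(z,t)$ with $z^N=1$, $z\ne1$ and $t\in\{0,1\}$.

By Lemma 3, no convex combination of the columns is componentwise nonpositive. By the minimax theorem, some convex combination of the rows is componentwise positive. Call its weights $m_l^N$. Then $M^N=1-\sum_lm_l^Nz^l$ satisfies $\operatorname{Re}[\overline{F_t}M^N]>0$ at these roots of unity, for $t=0,1$.

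Along a subsequence, $m_l^N\to m_l\ge0$ for every $l\ne0$, and $\sum_lm_l\le1$. Put $M=1-\sum_{l\ne0}m_lz^l$. For every continuous $\varphi$ on the circle,

$$\frac1N\sum_{z^N=1}\varphi(z)M^N(z)\longrightarrow\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{i\theta})M(e^{i\theta})\,d\theta .$$

This is clear for monomials, and follows in general by uniform approximation because $|M^N|\le2$. Take $\varphi=\chi\overline{F_t}$, where $\chi\ge0$ is continuous and vanishes near 1. We obtain

$$\operatorname{Re}\big[\overline{F_t(z)}M(z)\big]\ge0\qquad(|z|=1,\ z\ne1,\ t=0,1). \tag{19}$$

(ii) *The phase of $M$.* Either $M=1$, or $\operatorname{Re}M\ge m_l(1-\cos l\theta)$ for some $m_l>0$. So, outside a finite set, $\psi(\theta)=\operatorname{Arg}M(e^{i\theta})$ lies in $(-\pi/2,\pi/2)$. For $0<\theta<\pi$, (19) and (10) give

$$\cos\Big(\frac{\pi-\theta}2+\psi\Big)\ge0,\qquad \cos(\alpha+\psi)\le0 .$$

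The first argument lies in $(-\pi/2,\pi)$, and the second exceeds $-\pi/2$. Hence

$$\frac\theta2-\delta(\theta)\le\psi(\theta)\le\frac\theta2 .$$

In particular $\psi=O(\theta)$, and (9) yields $J(M)\ge\log(s\kappa/2)$.

(iii) *Approximation by Laurent polynomials.* The even function

$$\Gamma_M=\tfrac12\big(\operatorname{Re}M-\cot\tfrac\theta2\,\operatorname{Im}M\big) \tag{20}$$

is nonnegative by (19), and it is bounded because $\psi=O(\theta)$. Its Fourier series is still the series in (14). Indeed, both series have coefficients tending to zero, and multiplying either by $|1-z|^2$ gives the series of $\operatorname{Re}[(1-\bar z)M]$. Their difference therefore has coefficients that are affine in the index and tend to zero, so it vanishes.

For $\epsilon>0$, let $M_{n,\epsilon}$ be the Laurent polynomial with value $M(1)+\epsilon$ at 1 and with tails $(1-j/n)_+\,v_j^\pm$ in place of $v_j^\pm$. These tails are nonincreasing in $j$, so (A2) holds for $M_{n,\epsilon}$. By (14), $\Gamma_{M_{n,\epsilon}}$ is $\epsilon/2$ plus a Fejér mean of $\Gamma_M$. It is thus positive, so (A3) holds, and it is bounded uniformly in $n$.

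The coefficients with nonzero index have one sign and converge to those of $M$, as does their sum. Hence $M_{n,\epsilon}\to M+\epsilon$ uniformly on the circle. Since $\operatorname{Re}M_{n,\epsilon}\ge\epsilon$, (20) shows that $\cot\frac\theta2\operatorname{Arg}M_{n,\epsilon}$ is bounded uniformly in $n$. Also $|\operatorname{Arg}(M+\epsilon)|\le|\psi|$. Two applications of dominated convergence give

$$\lim_{\epsilon\to0}\lim_{n\to\infty}J(M_{n,\epsilon})=J(M).$$

(iv) *Factorization.* We use the Wiener–Hopf identity [19, Sect. XVIII.3]. Let $(X_j)$ be a random walk on $\mathbb Z$ started at 0. Let $j_+$ and $j_-$ be the first times $j\ge1$ with $X_j>0$ and $X_j\le0$, respectively. For $0\le t<1$ and $|z|=1$,

$$1-t\,\mathbb Ez^{X_1}=\big(1-\mathbb E[t^{j_+}z^{X_{j_+}}]\big)\big(1-\mathbb E[t^{j_-}z^{X_{j_-}}]\big),$$

where an infinite time contributes zero.

Up to a positive factor, $M_{n,\epsilon}$ has the form of the left side for a walk with bounded steps. The two expectations on the right are then polynomials in $z$ and in $1/z$, respectively. Each has nonnegative coefficients with sum at most $t$.

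After normalizing the constant terms, we see that $M_{n,\epsilon}$ is a positive multiple of $P(z)Q(1/z)$ for a pair satisfying (A1). By (iii), this pair is admissible. Lemma 1, applied to $\operatorname{Log}P-\operatorname{Log}Q$, gives

$$J(M_{n,\epsilon})=\log\frac{P(1)}{Q(1)}.$$

By (ii) and (iii), the supremum in the statement is at least $s\kappa$. Let $s\to1$. □

**Theorem 3** *For the rules of Section 3.2,*

$$\kappa_{\rm cvx}=\sup\Big\{\frac{2P(1)}{Q(1)}\ \Big|\ (P,Q)\text{ admissible}\Big\},\qquad 3.5<\kappa_{\rm cvx}\le\kappa_0<3.595 .$$

*Moreover, $\kappa_{\rm quad}=4$ and $\kappa_{\rm mon}=2$.*

*Proof* The formula follows from Lemma 8 and from Theorem 2 with $\rho\to2$. Theorem 1 gives the upper bound. For the pair (18), the inequalities in (A1)–(A3) are strict for all indices of modulus at most three. The pair therefore stays admissible when $P_1$ is increased slightly, which gives $\kappa_{\rm cvx}>3.5$.

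A rule that converges on the quadratic class satisfies the assumption of Lemma 2. By (9), $s\kappa<4$ for all $s<1$. Conversely, Case 2 of Theorem 2 gives the ratios $\rho(1+\beta)$, which approach 4.

For the monotone class, note that multiplication by a complex number with nonnegative real part is maximal monotone on $\mathbb C$. By (8), a convergent rule must have $\operatorname{Re}F_1(z)>0$ for $|z|=1$, $z\ne1$. At these points,

$$\operatorname{Re}F_1(z)=\operatorname{Re}\big(1-z+szH(z)\big)-\frac{s\kappa}2 .$$

Averaging over the circle gives $s\kappa<2$ for all $s<1$. Conversely, Case 3 of Theorem 2 gives every ratio below 2. □

## 7 Conclusion.

We kept the two proximity steps of G-LADMM and allowed any fixed linear multiplier rule with summable memory. If convergence is required from every bounded history on all convex problems with a saddle point, the infimum of the proximal parameter is $\gamma/\kappa_{\rm cvx}$, where $3.5<\kappa_{\rm cvx}<3.595$. The explicit rule (18) comes within 3% of this limit and needs no additional proximity operators or matrix-vector products.

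Theorem 3 characterizes $\kappa_{\rm cvx}$, but we have not found a closed form for it. The results concern the convergence domain, and we make no claim about iteration counts in applications. Whether varying or nonlinear multiplier rules can pass $\kappa_{\rm cvx}$ remains to be studied.
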